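# UNCONDITIONALLY CONVERGENT HERMITIAN AND SKEW-HERMITIAN SPLITTING METHODS WITH TWO DIFFERENT PRECONDITIONERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized preconditioned Hermitian and skew-Hermitian splitting (GPHSS) iteration for a positive definite matrix $A=H+S$ solves one system with $P+H$ and then one with $Q+S$, where $P=\alpha P_1$ and $Q=\beta P_2$ are Hermitian positive definite. We ask whether these two solves can be combined, with coefficients independent of $A$, into a linear stationary iteration that converges for every positive definite $A$ of order $n\ge2$. We show that this is always possible, and we find the least number of scalars to be carried between steps. It depends only on the inertia of $P-Q$, and it equals $n$ exactly when $P-Q$ is definite or zero. In the definite case, the sum $P+Q$ implicit in GPHSS must be replaced by a multiple of the difference $P-Q$. For any $P_1$ and $P_2$, suitable parameters then give a convergence factor at most $1-1/(6\chi\sqrt\kappa)$ for every $S$, where $\chi$ and $\kappa$ are the ratios of the extreme eigenvalues of $P_2^{-1}P_1$ and $P_2^{-1}H$. The results also hold within the class of real systems when $n\ge4$.

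*Mathematics subject classification:* 65F10, 65F08, 15A63.

*Key words:* Hermitian and skew-Hermitian splitting, Unconditional convergence, Minimal storage, Inertia.

## 1. Introduction

We study iterative methods for the linear system

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},\qquad n\ge2,\tag{1.1}$$

where $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$. The matrix $A$ is assumed positive definite, which means that $H\succ0$. Given Hermitian positive definite matrices $P_1,P_2$ and constants $\alpha,\beta>0$, put

$$P=\alpha P_1,\qquad Q=\beta P_2,\qquad D=P-Q.$$

Yin and Dou [15] proposed the GPHSS iteration

$$\begin{cases}(P+H)x^{(k+\frac12)}=(P-S)x^{(k)}+b,\\ (Q+S)x^{(k+1)}=(Q-H)x^{(k+\frac12)}+b.\end{cases}\tag{1.2}$$

For $P=Q=\alpha I$ this is the HSS iteration of Bai, Golub and Ng [1], and for $P=Q$ it is the preconditioned HSS (PHSS) iteration [2, 3]. The two-parameter methods of [8, 14] have proportional $P$ and $Q$.

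We call an iteration *unconditionally convergent* if it converges for every positive definite $A$ of order $n$, with coefficients that are fixed independently of $A$. The HSS and PHSS iterations have this property. The GPHSS iteration lets each half-step use its own preconditioner, but the convergence result in [15] needs spectral information about $A$. It is natural to ask whether this loss is caused by the two different solves, or only by the way in which (1.2) combines them.

Related questions have been studied for the Douglas–Rachford method with scalar step sizes. For two general monotone operators, Ryu [12] showed that an unconditionally convergent method that stores one vector and uses each resolvent once must have equal step sizes. Unequal step sizes are admissible under additional monotonicity or cocoercivity assumptions [5, 6]. The closest result to ours is due to Nilsson, Åkerman and Giselsson [11]; see also [13]. They proved that any two scalar step sizes can be used if the first operator is a subdifferential, and they found the exact range of the scalar relaxation parameter. The least number of stored vectors in splittings with scalar coefficients is determined in [10, 12], and matrix-valued relaxation in a single metric is considered in [9]. These results apply to nonlinear problems, but not to two non-proportional preconditioners.

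In this paper we first examine the following extension of (1.2).

**Method 1.1. The weighted GPHSS iteration method.** *Fix $\Theta\in\mathbb C^{n\times n}$. Starting from any $u^{(0)}\in\mathbb C^n$, compute for $k=0,1,2,\dots$*

$$\begin{cases}(P+H)x^{(k+\frac12)}=u^{(k)},\\ (Q+S)x^{(k+1)}=(Q-H)x^{(k+\frac12)}+b,\\ u^{(k+1)}=u^{(k)}+\Theta\,\big(x^{(k+1)}-x^{(k+\frac12)}\big).\end{cases}\tag{1.3}$$

The weight $\Theta=P+Q$ gives $u^{(k+1)}=(P-S)x^{(k+1)}+b$, which is GPHSS. If $P$, $Q$ and $\Theta$ are multiples of $I$, then (1.3) is the iteration of [11] applied to (1.1).

We determine all weights for which (1.3) is unconditionally convergent. They exist exactly when $D$ is definite or zero, and in the definite case they are multiples of $D$. For other pairs, more than one vector must be stored. Suppose that $D$ has $n_+$ positive and $n_-$ negative eigenvalues. Consider linear stationary iterations that access $A$ only through one exact solve with $P+H$ followed by one with $Q+S$ in each step, and in which both half-iterates converge to the solution. We prove that the least state dimension allowing unconditional convergence is

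$$n+\nu,\qquad \nu=\min\left\{n_++n_-,\ \left\lceil\frac{n-\max\{n_+,n_-\}}2\right\rceil\right\}.\tag{1.4}$$

The familiar device of proximal terms [4, 7] gives dimension $n+n_++n_-$, which is $2n$ when $D$ is nonsingular. For such $D$, the true minimum is at most $n+\lceil n/4\rceil$.

Section 2 characterizes the admissible weights and estimates the convergence factor. Section 3 proves (1.4). Two examples are worked out in Section 4, and Section 5 contains concluding remarks.

## 2. Convergence Analysis of the Weighted GPHSS Iteration Method

We write $y$ for $x^{(k+\frac12)}$ and $x$ for $x^{(k+1)}$, and a superscript $+$ marks the next step. The solution of (1.1) is $x_\star$, and $\|y\|_W^2=y^*Wy$. Our statements are invariant under a simultaneous congruence of $A$, $P$, $Q$ and $\Theta$, which is only a change of variables.

Since $x-y=(Q+S)^{-1}(b-Ay)$, the iteration matrix of (1.3) is

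$$M_\Theta=I-\Theta(Q+S)^{-1}A(P+H)^{-1}.\tag{2.1}$$

The vector $u=(P+H)x_\star$ is a fixed point, at which $y=x=x_\star$.

For any $y,w,x,s\in\mathbb C^n$ we use the notation

$$d=y-x,\qquad e=w+s,\qquad \xi=\binom yw,\qquad \eta=\binom ed.$$

Substituting $x=y-d$ and $s=e-w$ gives

$$\operatorname{Re}x^*s=\operatorname{Re}(\xi^*\eta-d^*e-y^*w),\qquad x^Ts=\xi^T\eta-d^Te-y^Tw.\tag{2.2}$$

In an iteration we take $w=Hy$ and $s=Sx$. Then $\operatorname{Re}x^*s=0$, so

$$y^*Hy+\operatorname{Re}d^*e=\operatorname{Re}\xi^*\eta.\tag{2.3}$$

The following lemma describes what is forced by the absence of unstable eigenvalues $1-\mu$ near $1$.

**Lemma 2.1.** *Let $\Phi(\mu)=\mu G+O(\mu^2)$ be a $2n\times2n$ matrix function analytic near $0$, and partition $G=(G_{ij})$ into $n\times n$ blocks. Suppose that there is a neighborhood of $\mu=0$ in which*

$$\binom{Hy+Sx}{y-x}=\Phi(\mu)\binom y{Hy},\qquad y\ne0,\qquad \operatorname{Re}\mu<0,\tag{2.4}$$

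*has no solution $(y,x,\mu)$ for any positive definite $A$. Then $G_{22}$ is Hermitian positive semidefinite, and for some $\delta\in\mathbb C$,*

$$G-G^*=\begin{pmatrix}0&\delta I\\-\bar\delta I&0\end{pmatrix}.\tag{2.5}$$

*If $\Phi(\mu)$ is real for real $\mu$ and $n\ge4$, it suffices to assume the hypothesis for real $A$.*

*Proof.* We use two standard interpolation facts. Let $Y$ and $X$ have full column rank, let $Y^*U$ be Hermitian positive definite, and let $X^*V$ be skew-Hermitian. With $\dagger$ denoting the pseudoinverse, the matrices

$$H=U(Y^*U)^{-1}U^*+I-YY^\dagger,\qquad S=VX^\dagger-(VX^\dagger)^*(I-XX^\dagger)\tag{2.6}$$

are Hermitian positive definite and skew-Hermitian, respectively. They satisfy $HY=U$ and $SX=V$, and they are real for real data.

*The complex case.* Fix $\xi$ with $y\neq0$ and $y^*w=0$, and fix $\omega$ with $|\omega|=1$ and $\operatorname{Re}\omega<0$. For small real $\varepsilon$ and $\tau$, define

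$$w_\tau=w+\frac{\tau y}{\|y\|^2},\qquad \xi_\tau=\binom y{w_\tau},\qquad \eta=\binom ed=\Phi(\varepsilon\omega)\xi_\tau,$$

and put $x=y-d$ and $s=e-w_\tau$. By (2.2), the equation $\operatorname{Re}x^*s=0$ reads $\tau=\operatorname{Re}(\xi_\tau^*\eta-d^*e)$. Its right-hand side vanishes identically at $\varepsilon=0$. The implicit function theorem therefore gives a solution

$$\tau=\varepsilon\operatorname{Re}(\omega\,\xi^*G\xi)+O(\varepsilon^2).\tag{2.7}$$

If $\operatorname{Re}(\omega\,\xi^*G\xi)>0$, then $y^*w_\tau=\tau>0$ and $x\ne0$ for small $\varepsilon>0$. By (2.6) there is a positive definite $A$ with $Hy=w_\tau$ and $Sx=s$, so (2.4) has a solution.

Hence $\operatorname{Re}(\omega\,\xi^*G\xi)\le0$ for all such $\omega$. This means that

$$\xi^*G\xi\in[0,\infty)\quad\text{whenever}\quad y^*w=0.\tag{2.8}$$

The case $y=0$ follows by continuity, because $n\ge2$.

Put $K=G-G^*$. Taking $w=0$ or $y=0$ in (2.8) gives $K_{11}=K_{22}=0$ and $G_{22}\succeq0$. Applying (2.8) to $w$ and $iw$ then gives $y^*K_{12}w=0$ whenever $y\perp w$. Thus every nonzero vector is an eigenvector of $K_{12}$, and $K_{12}=\delta I$.

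*The real case.* The same argument with $\omega=-1$ proves (2.8) for real $\xi$. Next let $Y=[y_1,y_2]$ and $U=[w_1,w_2]$ be real, with $Y^TU=0$ and $\operatorname{rank}Y=2$. Put $\xi_j=\binom{y_j}{w_j}$ and $\xi=\xi_1+i\xi_2$.

Perturb $U$ to $U+Y(Y^TY)^{-1}\Gamma$, where $\Gamma$ is real symmetric. The perturbed vector satisfies

$$y^*w=\Gamma_{11}+\Gamma_{22}=:\tau,\qquad y^Tw=\Gamma_{11}-\Gamma_{22}+2i\Gamma_{12}=:\sigma,$$

and $\Gamma\succ0$ exactly when $\tau>|\sigma|$. Define $x$ and $s$ as before. The matrix $[\operatorname{Re}x,\operatorname{Im}x]^T[\operatorname{Re}s,\operatorname{Im}s]$ is skew-symmetric exactly when $\operatorname{Re}x^*s=0$ and $x^Ts=0$. By (2.2) and the implicit function theorem, these equations have a solution satisfying (2.7) and $\sigma=\varepsilon\omega\,\xi^TG\xi+O(\varepsilon^2)$.

If $\operatorname{Re}(\omega\,\xi^*G\xi)>|\xi^TG\xi|$, then (2.6) produces a real $A$ for which (2.4) has a solution. Excluding this and letting $\omega\to\pm i$, we obtain

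$$|\xi_1^TK\xi_2|\le|\xi^TG\xi|.\tag{2.9}$$

As $n\ge4$, the orthogonal complement of the range of $U$ has dimension at least two. So (2.9) extends by continuity to all $Y$ with $Y^TU=0$.

The symmetric part $\Sigma$ of $[\xi_1,\xi_2]^TG[\xi_1,\xi_2]$ is positive semidefinite by (2.8). Replace $(Y,U)$ by $(YC,UC)$, with $C$ real and $\det C=1$. The left-hand side of (2.9) is unchanged. The right-hand side becomes the difference of the two eigenvalues of $C^T\Sigma C$, whose infimum over $C$ is zero. Hence $\xi_1^TK\xi_2=0$.

The choices $U=0$ and $Y=0$ give $K_{11}=K_{22}=0$. The choice $Y=[y,0]$, $U=[0,w]$ with $y\perp w$ gives $K_{12}=\delta I$. □

**Theorem 2.1.** *Let $n\ge2$, and let $P$ and $Q$ be Hermitian positive definite. Then $\rho(M_\Theta)<1$ for every positive definite $A$ if and only if*

$$\Theta=\Theta^*\succ0,\qquad\Theta\preceq2P,\qquad\Theta\preceq2Q,\qquad P-Q=t\,\Theta\ \text{ for some }t\in\mathbb R.\tag{2.10}$$

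*In that case $W=(P+H)\Theta^{-1}(Q+H)$ is Hermitian positive definite, and*

$$\|y^+-x_\star\|_W^2\le\|y-x_\star\|_W^2-2\|y-x_\star\|_H^2.\tag{2.11}$$

*If $P,Q,\Theta$ are real and $n\ge4$, convergence for every real positive definite $A$ already implies (2.10).*

*Proof. Sufficiency.* From $P-Q=t\Theta$ we get

$$W=(Q+H)\Theta^{-1}(Q+H)+t(Q+H)=(P+H)\Theta^{-1}(P+H)-t(P+H).$$

So $W$ is Hermitian, and it is positive definite for either sign of $t$.

We may take $b=0$. Then $e=Qd$ and $y^+=y-(P+H)^{-1}\Theta d$, and (2.3) becomes

$$\operatorname{Re}y^*(Q+H)d=y^*Hy+d^*Qd.$$

Since $W=W^*=(Q+H)\Theta^{-1}(P+H)$, we have $W(y-y^+)=(Q+H)d$. Therefore

$$\|y^+\|_W^2=\|y\|_W^2-2y^*Hy-d^*\big[\,2Q-\Theta+t\,\Theta(P+H)^{-1}\Theta\,\big]d.$$

For $t\ge0$ the bracket is positive semidefinite because $\Theta\preceq2Q$. For $t<0$ we use $\Theta(P+H)^{-1}\Theta\preceq\Theta P^{-1}\Theta\preceq2\Theta$. The bracket is then bounded below by

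$$2Q-\Theta+2t\Theta=2P-\Theta\succeq0.$$

This proves (2.11), and hence $\rho(M_\Theta)<1$.

*Necessity.* By (2.1), $\Theta$ is nonsingular. Put $\Phi(\mu)=\mu G$, where

$$G=\binom QI\,\Theta^{-1}\begin{pmatrix}P&I\end{pmatrix}.$$

A solution of (2.4) would satisfy $e=Qd$ and $\Theta d=\mu u$, with $u=(P+H)y\neq0$. Then $M_\Theta u=(1-\mu)u$ with $|1-\mu|>1$, which is excluded. Lemma 2.1 now shows that $G_{22}=\Theta^{-1}$ is Hermitian positive definite and that $(Q-P)\Theta^{-1}=\delta I$. Thus $P-Q=t\Theta$ with $t=-\delta$, and $t$ is real because both matrices are Hermitian.

After a congruence, $\Theta=I$ and $P$ and $Q$ are diagonal. For $S=0$, $H=hI$ and $h\to\infty$, we have $M_\Theta\to I-Q^{-1}$. Hence $I\preceq2Q$.

Now let the only nonzero entries of $S$ be $s_{12}=-s_{21}=\sigma$, and let $\sigma\to\infty$ and $h\to0$. The matrix $M_\Theta$ is block diagonal, and its leading block tends to $I-\operatorname{diag}(p_{11}^{-1},p_{22}^{-1})$. Hence $2p_{11}\ge1$. The ordering of the coordinates is arbitrary, so $I\preceq2P$. These test matrices are real, which also proves the last assertion. □

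When $\alpha/\beta$ is large enough, $D$ is positive definite. Theorem 2.1 therefore applies to every pair $P_1,P_2$, and it yields the following estimate.

**Corollary 2.1.** *Suppose that $\gamma P_2\preceq P_1\preceq\chi\gamma P_2$ with $\gamma>0$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $P_2^{-1}H$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. For $\theta>1$ choose*

$$\beta=\sqrt{\frac{\lambda_{\min}\lambda_{\max}}\theta},\qquad\alpha=\frac{\theta\beta}\gamma,\qquad\Theta=\frac{2(\alpha P_1-\beta P_2)}{\theta\chi-1}.$$

*Then, for every skew-Hermitian $S$,*

$$\rho(M_\Theta)^2\le1-\frac{\theta-1}{\theta\chi-1}\cdot\frac4{1+\theta+\sqrt\theta\,(\kappa^{1/2}+\kappa^{-1/2})}.\tag{2.12}$$

*In particular, $\theta=2$ gives $\rho(M_\Theta)\le1-1/(6\chi\sqrt\kappa)$.*

*Proof.* We have $(\theta-1)Q\preceq D\preceq(\theta\chi-1)Q$. So (2.10) holds with $t=(\theta\chi-1)/2$, and $\Theta^{-1}\preceq\frac t{\theta-1}Q^{-1}$. It follows that

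$$W\preceq\frac t{\theta-1}(Q+H)Q^{-1}(\theta Q+H)\preceq\frac t{\theta-1}\left(\max_h\frac{(1+h)(\theta+h)}h\right)H,$$

where $h$ runs over the eigenvalues of $Q^{-1}H$. These lie in $[\sqrt{\theta/\kappa},\sqrt{\theta\kappa}]$. The maximum is thus $1+\theta+\sqrt\theta(\kappa^{1/2}+\kappa^{-1/2})$, and (2.11) gives (2.12). For $\theta=2$ this maximum is less than $6\sqrt\kappa$, so $\rho(M_\Theta)^2\le1-1/(3\chi\sqrt\kappa)$. □

Three remarks are in order. First, the GPHSS weight $P+Q$ satisfies (2.10) only if $P=Q$. A damped weight $\omega(P+Q)$ can satisfy it only if $P_1$ and $P_2$ are proportional. Scalar relaxation therefore cannot restore unconditional convergence for non-proportional preconditioners.

Second, when all three matrices are multiples of $I$, the range in (2.10) is that of [11] together with its upper endpoint. The term $tH$ in $W$ plays the role of the Bregman term in the Lyapunov function of [11]. The condition $P-Q=t\Theta$ is automatic in that setting.

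Third, for $\chi=1$ and $\theta\to1$, estimate (2.12) becomes the classical bound $\rho\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of [1].

## 3. The Augmented GPHSS Iteration Methods and Their Minimal Storage

If $D$ is indefinite, or singular and nonzero, no weight satisfies (2.10). We therefore allow a state of arbitrary dimension.

**Method 3.1. The augmented GPHSS iteration method.** *Given a state $z\in\mathbb C^m$, compute*

$$\begin{cases}(P+H)y=B_1z+F_1b,\\ (Q+S)x=B_2z+Ly+F_2b,\\ z^+=Tz+C_1y+C_2x+F_3b.\end{cases}\tag{3.1}$$

*The matrices $B_j,C_j,F_j,L,T$ may depend on $P$ and $Q$, but not on $A$ or $b$.*

The products $Hy$ and $Sx$ can be read off from the two solves, so they may also be used. The number $m$ counts the scalars passed to the next step, and excludes temporary work space.

Let $M$ be the matrix of the map $z\mapsto z^+$ for $b=0$. Unconditional convergence of (3.1) means that, for every positive definite $A$ and every $b$, we have $\rho(M)<1$ and $y=x=x_\star$ at the fixed point.

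The two terms in (1.4) come from two constructions. The first is the known use of proximal terms; compare [4, 7]. We include its short proof.

**Lemma 3.1.** *There is an unconditionally convergent method (3.1) with $m=n+n_++n_-$.*

*Proof.* After a congruence, $P$ and $Q$ are diagonal. Let $R$ be their entrywise minimum, and write $P=R+D_+$ and $Q=R+D_-$. Then $D_\pm\succeq0$ has rank $n_\pm$. Take the state $(u,f_1,f_2)$, with $f_1\in\operatorname{ran}D_+$ and $f_2\in\operatorname{ran}D_-$, and iterate

$$(P+H)y=u+f_1,\qquad(Q+S)x=2Ry-u+f_2+b,$$

$$u^+=u+2R(x-y),\qquad f_1^+=D_+y,\qquad f_2^+=D_-x.$$

The state $((R+H)x_\star,D_+x_\star,D_-x_\star)$ is fixed and gives $y=x=x_\star$.

Suppose that $M$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$. Put $\widetilde H=H+(1-\lambda^{-1})D_+$ and $\widetilde S=S+(1-\lambda^{-1})D_-$. Their Hermitian parts are positive definite and positive semidefinite, respectively. An eigenvector satisfies

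$$u=(R+\widetilde H)y,\qquad(R+\widetilde S)x=(R-\widetilde H)y,\qquad\lambda u=(R-\widetilde S)x.$$

If $y\ne0$, then

$$|\lambda|\,\|u\|_{R^{-1}}\le\|(R+\widetilde S)x\|_{R^{-1}}=\|(R-\widetilde H)y\|_{R^{-1}}<\|u\|_{R^{-1}},$$

which is impossible. If $y=0$, the whole eigenvector vanishes. □

The second construction imitates Method 1.1 for a modified pair $P',Q'$ whose difference is definite. The same $\ell$ extra scalars serve both for a correction of $P$ and for a correction of $Q$, each of rank at most $\ell$. This explains the factor $\frac12$ in (1.4).

**Lemma 3.2.** *There is an unconditionally convergent method (3.1) with $m=n+\ell$, where $\ell=\lceil(n-\max\{n_+,n_-\})/2\rceil$.*

*Proof.* If $\ell=0$, then $D$ is definite and Theorem 2.1 applies. Assume that $\ell\ge1$. Set $\varsigma=1$ if $n_+\ge n_-$, and $\varsigma=-1$ otherwise.

*Step 1: the modified pair.* Take $P$ and $Q$ diagonal. At most $2\ell$ indices satisfy $\varsigma(p_{jj}-q_{jj})\le0$. Divide them into two groups of size at most $\ell$. Replace $q_{jj}$ by $2^{-\varsigma}p_{jj}$ in the first group, and $p_{jj}$ by $2^{\varsigma}q_{jj}$ in the second. After a further congruence we obtain $n\times\ell$ matrices $E_1,E_2$, possibly with zero columns, such that

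$$Q'=Q-\varsigma E_1E_1^*\succ0,\qquad P'=P+\varsigma E_2E_2^*\succ0,\qquad P'-Q'=\varsigma I.$$

*Step 2: the method.* The state is $(a,c)\in\mathbb C^n\times\mathbb C^\ell$. For a small $\varepsilon>0$, compute

$$\begin{aligned}&(P+H)y=a-E_2(E_2^*a-c),&&\zeta=E_2^*a-c-\varsigma E_2^*y,\\&(Q+S)x=(Q-H)y+b-\varsigma\varepsilon^{-2}E_1\zeta,&&f=E_1^*d-\varepsilon^{-2}\zeta,\\&a^+=a-\varepsilon^4(I+\varepsilon E_2E_1^*)^{-1}(d-E_1f),\quad&&c^+=c-\varepsilon^3f,\end{aligned}\tag{3.2}$$

where $d=y-x$. This has the form (3.1). The state $a=(P'+H)x_\star$, $c=E_2^*(a-\varsigma x_\star)$ gives $y=x=x_\star$ and $\zeta=f=0$, so it is fixed.

We claim that (3.2) is unconditionally convergent for all sufficiently small $\varepsilon$. Otherwise there is a sequence $\varepsilon\to0$, with positive definite matrices $A$ depending on $\varepsilon$, for which $M$ has a unit eigenvector $(a,c)$ with eigenvalue $1-\mu$ and $|1-\mu|\ge1$. The last inequality is equivalent to

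$$2\operatorname{Re}\mu\le|\mu|^2.\tag{3.3}$$

All constants below are independent of $A$, $\mu$ and $\varepsilon$. Since $(P+H)^{-1}\preceq P^{-1}$, the vectors $y$ and $\zeta$ are bounded.

*Step 3: an energy estimate.* Define $g=\varepsilon^{-1}(I+\varepsilon E_2E_1^*)a+E_1c$. The eigenvalue equations give

$$f=\varepsilon^{-3}\mu c,\qquad d=\varepsilon^{-3}\mu g,\qquad-\varepsilon\zeta=\mu(c-E_1^*g).\tag{3.4}$$

Put $u=(P'+H)y$ and $v=(Q'+H)y$, so that $u-v=\varsigma y$. From (3.2) with $b=0$,

$$u=a-E_2\zeta,\qquad E_2^*v=c+(I-E_2^*E_2)\zeta,\qquad e=Q'd+\varsigma E_1f.\tag{3.5}$$

In particular $u$ and $v$ are bounded. By (3.4) and (3.5),

$$\begin{aligned}\xi^*\eta&=v^*(d-E_1f)+u^*E_1f\\&=\varepsilon^{-4}\mu\big[v^*(I+\varepsilon E_2E_1^*)a+\varepsilon u^*E_1c\big]=\varepsilon^{-4}\mu\big[\psi+O(\|\zeta\|)\big],\end{aligned}$$

where $\psi=v^*u+2\varepsilon\operatorname{Re}(u^*E_1E_2^*v)$. Moreover,

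$$v^*u=\begin{cases}\|v\|^2+y^*(Q'+H)y,&\varsigma=1,\\ \|u\|^2+y^*(P'+H)y,&\varsigma=-1.\end{cases}$$

Thus $v^*u$ is real and at least a fixed positive multiple of $\|u\|^2+\|v\|^2$. For small $\varepsilon$, the number $\psi$ is therefore real, nonnegative and bounded. Identity (2.3) now reads

$$y^*Hy+\varepsilon^{-6}|\mu|^2\big(g^*Q'g+\varsigma\operatorname{Re}g^*E_1c\big)=\varepsilon^{-4}\big(\psi\operatorname{Re}\mu+O(|\mu|\,\|\zeta\|)\big).\tag{3.6}$$

If $\mu=0$, then $y=0$ by (3.6) and $\zeta=0$ by (3.4). By (3.5), the eigenvector would vanish. Hence $\mu\ne0$. Dividing (3.6) by $\varepsilon^{-6}|\mu|^2$ and using (3.3) and (3.4), we find

$$g^*Q'g+\varsigma\operatorname{Re}g^*E_1c\le O(\varepsilon)(1+\|g\|).\tag{3.7}$$

*Step 4: passage to the limit.* By (3.7), $g$ is bounded, and so $a=O(\varepsilon)$. Along a subsequence we have $g\to g_0$, $c\to c_0$ with $\|c_0\|=1$, and

$$I+\varsigma E_2^*(P+H)^{-1}E_2\to X_0.$$

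The first line of (3.2) then gives $\zeta\to-X_0c_0$.

The matrix $X_0$ is Hermitian positive definite. For $\varsigma=1$ this is clear. For $\varsigma=-1$ we have $X_0\succeq I-E_2^*P^{-1}E_2\succ0$, because $P'\succ0$.

We also have $\operatorname{Re}c_0^*E_1^*g_0<1$. This is immediate from (3.7) if $\varsigma=1$ or $g_0=0$. In the remaining case (3.7) gives

$$\|E_1^*g_0\|^2<g_0^*Q'g_0\le\|E_1^*g_0\|,$$

so that $\|E_1^*g_0\|<1$.

Finally, multiply the last equation in (3.4) by $c^*$. It follows that

$$\frac\varepsilon\mu=\frac{c^*(c-E_1^*g)}{-c^*\zeta}\longrightarrow\frac{1-c_0^*E_1^*g_0}{c_0^*X_0c_0}.$$

The limit has positive real part. But (3.3) gives $\operatorname{Re}(\varepsilon/\mu)\le\varepsilon/2\to0$, a contradiction. □

We now show that no method needs less storage than the better of these two.

**Theorem 3.1.** *Let $n\ge2$, and let $P$ and $Q$ be Hermitian positive definite. The least $m$ for which an unconditionally convergent method (3.1) exists is $n+\nu$, with $\nu$ given by (1.4). If $P$ and $Q$ are real and $n\ge4$, the minimum is the same for methods with real coefficients that are only required to converge for real systems.*

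*Proof.* Lemmas 3.1 and 3.2 give the upper bound, with real coefficients when $P$ and $Q$ are real. For the lower bound, let (3.1) be unconditionally convergent.

*Step 1: consistency.* Consider the triples $(y,w,s)\in\mathbb C^{3n}$ for which some $z$ satisfies

$$Py+w=B_1z+F_1b,\qquad Qy+s=B_2z+Ly+F_2b,\qquad z=Tz+(C_1+C_2)y+F_3b,$$

with $b=w+s$. They form a linear space. By the fixed point condition, this space contains $(y,Hy,Sy)$ for every $y$ and every real positive definite $A$. Varying $H$ and $S$ separately shows that these triples span $\mathbb C^{3n}$.

Taking $s=-w$, we obtain an $m\times2n$ matrix $\Pi$ such that, for all $\xi=\binom yw$,

$$B_1\Pi\xi=Py+w,\qquad B_2\Pi\xi+Ly=Qy-w,\qquad\Pi\xi=T\Pi\xi+(C_1+C_2)y.\tag{3.8}$$

Thus $B_1$ has rank $n$. Put $\ell=m-n\ge0$, and let the $\ell$ columns of $N$ be a basis of $\ker B_1$. In the real case we choose $\Pi$ and $N$ real.

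*Step 2: reduction to Lemma 2.1.* Let $b=0$ and $\xi=\binom y{Hy}$. The first equation in (3.1) is equivalent to $z=\Pi\xi+N\zeta$ for some $\zeta\in\mathbb C^\ell$. By (3.8), the other two equations become

$$\eta=\Lambda\binom d\zeta,\qquad z-z^+=\Xi\binom d\zeta,\tag{3.9}$$

where

$$\Lambda=\begin{pmatrix}Q&B_2N\\I&0\end{pmatrix},\qquad\Xi=\begin{pmatrix}C_2&(I-T)N\end{pmatrix}.$$

Since $I-M$ is surjective, the $m\times m$ matrix $\Xi$ is nonsingular. For small $\mu$ define

$$\Psi(\mu)=\mu\big(\Xi-\mu\,[\,0\ \ N\,]\big)^{-1}\Pi,\qquad\Phi(\mu)=\Lambda\Psi(\mu).$$

Suppose that (2.4) has a solution for this $\Phi$. Then $\Psi(\mu)\xi=\binom d\zeta$ for some $\zeta$. By (3.9), the vector $z=\Pi\xi+N\zeta$ satisfies $z^+=(1-\mu)z$. It is nonzero because $B_1z=(P+H)y\ne0$, and this contradicts $\rho(M)<1$. Hence Lemma 2.1 applies, with

$$G=\Lambda\,\Xi^{-1}\Pi.$$

Put $K_P=\binom I{-P}$ and $K_Q=\binom I{-Q}$. We have $B_1\Pi=(P\ \ I)$, and the first block row of $\Lambda^*$ is $(Q\ \ I)$. Consequently

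$$\begin{aligned}&\ker\Pi\subseteq\operatorname{ran}K_P,&&\operatorname{rank}(\Pi K_P)\le\ell,\\&\ker\Lambda^*\subseteq\operatorname{ran}K_Q,\quad&&\operatorname{rank}(\Lambda^*K_Q)\le\ell.\end{aligned}\tag{3.10}$$

*Step 3: the case $\delta=0$.* Here $G=G^*$, so $\ker G$ contains both $\ker\Pi$ and $\ker\Lambda^*$. By (3.10), their intersection has dimension at most $n_0=\dim\ker D$. Therefore

$$\operatorname{rank}G\le\operatorname{rank}\Pi+\operatorname{rank}\Lambda-2n+n_0.$$

Sylvester's rank inequality gives $\operatorname{rank}G\ge\operatorname{rank}\Pi+\operatorname{rank}\Lambda-m$. Hence $m\ge2n-n_0$, that is, $\ell\ge n_++n_-$.

*Step 4: the case $\delta\ne0$.* Since $\nu\le n$, we may assume that $\ell<n$. By (3.10), there is $y\ne0$ with $GK_Py=0$. Then (2.5) gives

$$0=(K_Py)^*(G-G^*)K_Py=(\bar\delta-\delta)\,y^*Py,$$

so $\delta$ is real.

The space $\mathcal V=\ker(\Pi K_P)\cap\ker(\Lambda^*K_Q)$ has dimension at least $n-2\ell$. For $y\in\mathcal V$ we have $GK_Py=0$ and $G^*K_Qy=0$. Hence

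$$G\binom0{Dy}=G(K_Q-K_P)y=(G-G^*)K_Qy=-\delta\binom{Qy}y.$$

In particular $G_{22}Dy=-\delta y$, which is nonzero for $y\neq0$. As $G_{22}\succeq0$, this yields

$$-\delta\,y^*Dy=(Dy)^*G_{22}(Dy)>0\qquad\text{for }0\ne y\in\mathcal V.$$

So $D$ is definite on $\mathcal V$, and $n-2\ell\le\max\{n_+,n_-\}$. In both cases $\ell\ge\nu$. □

If $m=n$, then (3.9) is the homogeneous form of Method 1.1 with $u=B_1z$ and $\Theta=B_1C_2$. Thus Theorem 2.1 describes, up to similarity, the iteration matrices of all unconditionally convergent methods (3.1) that store one vector.

## 4. Examples

The results in this section are analytical.

### 4.1. Spectral radius

This example shows that changing the weight can improve the order of the guaranteed convergence rate. Let

$$P_1=\operatorname{diag}(1,2),\qquad P_2=I,\qquad H=\operatorname{diag}(1,\kappa),\qquad S=i\sigma I,$$

with $\kappa\ge1$. Corollary 2.1 provides parameters for which $\rho(M_\Theta)\le1-1/(12\sqrt\kappa)$ for all real $\sigma$. In contrast, for all $\alpha,\beta>0$ the GPHSS iteration satisfies

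$$r:=\sup_{\sigma\in\mathbb R}\rho(M_{P+Q})\ge1-\frac{20}\kappa.\tag{4.1}$$

To prove this, assume that $r<1$. The limit $\sigma\to\infty$ gives

$$\beta-1\le r(\alpha+1),\qquad\kappa-\beta\le r(2\alpha+\kappa),\tag{4.2}$$

and $\sigma=0$ gives

$$\frac1\beta-\frac1\kappa\le r\left(\frac1{2\alpha}+\frac1\kappa\right),\qquad1-\frac1\beta\le r\left(1+\frac1\alpha\right).\tag{4.3}$$

By (4.2), $\beta\le\alpha+2$ and $(1-r)\kappa\le\beta+2\alpha$. If $\alpha\le4$, this gives $(1-r)\kappa\le14$. If $\alpha>4$, then $\beta\le\frac32\alpha$, and the first inequality in (4.3) gives $1/\beta\le8/\kappa$ and $1/\alpha\le12/\kappa$. The second then gives $1-r\le1/\beta+1/\alpha\le20/\kappa$.

### 4.2. Results for the convection-diffusion equation

Consider the three-dimensional problem of [15], discretized by central differences with $J$ interior points in each direction. Then $n=J^3$, the mesh width is $h=1/(J+1)$, and $H$ is the seven-point Laplacian, scaled to have diagonal entries $6$.

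Take $P_1=I$ and $P_2=\operatorname{tridiag}(H)$, as in [15]. The eigenvalues of $P_2$ are $6-2\cos(j\pi h)$ for $1\le j\le J$, each with multiplicity $J^2$. Hence $D$ is definite whenever $\alpha/\beta\le4$ or $\alpha/\beta\ge8$. All four GPHSS parameter pairs in [15, Table 4.1] lie in this range, so each admits an unconditionally convergent tridiagonal weight. If instead $\alpha=6\beta$ and $J$ is even, then $n_+=n_-=n/2$, and the least state dimension is exactly $5n/4$.

The sine basis diagonalizes both $H$ and $P_2$, and it gives

$$\kappa=\frac{3+\cos\pi h}{3(1-\cos\pi h)}.$$

Apply Corollary 2.1 with $\gamma=\frac18$ and $\chi=\theta=2$. Then $\alpha=16\beta$, $\Theta=\frac23\beta(16I-P_2)$, and

$$\rho(M_\Theta)\le1-\frac{\pi h}{2\sqrt3}+O(h^2),$$

uniformly in the convection coefficient. This has the same order in $h$ as the HSS bound $1-\pi h+O(h^2)$ of [1], with a less favorable constant.

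## 5. Conclusion

Two different preconditioners are compatible with unconditional convergence. If $\alpha P_1-\beta P_2$ is definite, the weighted GPHSS iteration achieves it with one stored vector, and the weight must be a multiple of this difference. For an arbitrary pair, the least state dimension among the methods (3.1) is given by the inertia formula (1.4).

The construction in Lemma 3.2 uses a small parameter, and we claim no useful convergence rate for it. The best rate attainable at minimal storage when the difference is indefinite, and the effect of inexact inner solves, remain to be studied.
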